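# EXCLUSION ORDER AND SURVIVING COVERAGE IN CREATOR–BRAND MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When reputation depreciates, a matching market eventually stops booking all but one of its creators, even if its mean dynamics are stable. We ask in which order creators leave and how well the remaining ones serve demand. Under sublinear reinforcement and long memory, the governing quantity is a creator's marginal contribution to brand value. The exponential rate of the exclusion time is at least the departing creator's contribution. It is at most an explicit function of the smallest contributions along the way, with a constant that does not depend on market size or match utilities. The market therefore performs an approximate greedy elimination of its most replaceable creators. For distance-based utilities, the last $k$ of $N$ creators match brands within a factor $O(\log N)$ of the best $k$-creator roster, up to a temperature term. This holds for all $k$ simultaneously and from every positive initial state. The logarithmic factor is necessary, and the guarantee fails under superlinear reinforcement.

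## 1 INTRODUCTION

A creator who misses several bookings loses reputation and becomes more likely to miss the next one. Anonymous (2027) studies this feedback under heterogeneous brand needs. Below unit reinforcement, the mean dynamics of that model have a unique positive fixed point, which is stable. Yet the same paper shows that one of two identical creators can be excluded forever with positive probability.

Exclusion is in fact certain, so a large market passes through a shrinking sequence of rosters. This raises our question: *In what order does a stable market lose its creators, and do the survivors still cover brand demand?*

Booking shares suggest one answer. Suppose two interchangeable creators each hold 45% of bookings and a specialist holds 10%. The specialist appears closest to exclusion. If the specialist's niche is sufficiently separate, however, one of the two large creators leaves first. What protects a creator is the loss that brands would suffer without that creator.

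The paper makes three contributions.

- We bound every exclusion time from both sides by marginal brand values, each a difference of two concave programs (Section 3).
- We prove that the resulting order preserves coverage. With distance utilities, every surviving roster is an $O(\log N)$-approximate $k$-median, up to a temperature term (Section 4.1).
- We construct markets that lose this logarithmic factor, and show that no such guarantee holds above unit reinforcement (Section 4.2).

**Related work.** Without depreciation, sublinear feedback converges almost surely to an allocation that retains every item. Maldonado et al. (2018) prove this for homogeneous users, and Zhu et al. (2023) for classes of heterogeneous users. With depreciation, absorption is a classical feature of learning models (Norman, 1972). Ravazzi et al. (2026) study monopoly and winning probabilities in a linear network model.

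The closest result is by Pemantle & Skyrms (2004). They compute the exponential rate of absorption for one-dimensional discounted reinforcement. In higher dimensions they prove a lower bound with an unspecified positive rate, and note that the true rate is a minimum over all paths, as in Freidlin & Wentzell (2012). We bracket this rate explicitly for mixed-logit choice in every dimension, through the whole sequence of exclusions. Exponential supermartingales, changes of measure, and time-reversed trial paths are standard tools from these works. The new ingredients are the market-independent inequalities in Propositions 5 and 6.

Chrobak et al. (2006) analyze *reverse greedy*, which repeatedly deletes the least useful facility in a metric $k$-median instance. They place its approximation ratio between $\Omega(\log N/\log\log N)$ and $O(\log N)$. We use their projection and averaging argument, and the layered form of their example. In our model no algorithm selects the deletions: they result from booking noise.

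## 2 MATCHING MODEL AND EXCLUSION DIAGNOSTICS

### 2.1 BOOKING WITH DEPRECIATING REPUTATION

We use the model of Anonymous (2027), with total reputation normalized to one. There are $N\ge2$ creators and independent brand needs $\theta\sim F$. Match utilities $q_i$ and a temperature $\varepsilon>0$ give weights $w_i(\theta)=\exp(q_i(\theta)/\varepsilon)$. For $\nu$ in the simplex $\Delta$, let

$$W(\nu)=\sum_j w_j(\theta)\nu_j^\beta,\qquad p_i(\theta;\nu)=\frac{w_i(\theta)\nu_i^\beta}{W(\nu)},\qquad e_i(\nu)=\mathbb E_\theta\, p_i(\theta;\nu).$$

At event $t$, one creator is booked with law $e(\nu^t)$. With $Y^t$ the indicator vector of that booking,

$$\nu^{t+1}=\rho\nu^t+(1-\rho)Y^t,\qquad \rho=\exp(-1/\tau). \tag{1}$$

We call $\tau$ the memory and write $\kappa=\tau/\beta$.

**Assumption 1 (Sublinear feedback).** We have $0<\beta<1$, the initial state $\nu^0$ is strictly positive, and $0<\underline w\le w_i(\theta)\le\overline w<\infty$. Set $R=\overline w/\underline w$.

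This assumption holds unless stated otherwise. *With high probability* means with probability tending to one as $\tau\to\infty$, with the market, $\beta$, and $\nu^0$ fixed.

### 2.2 MARGINAL VALUE AND EXCLUSION ORDER

Let $\mathcal L(\nu)=\mathbb E\log W(\nu)$. Then $\varepsilon\mathcal L$ is the mean inclusive value of the reputation-adjusted scores. For a nonempty roster $A\subseteq[N]$, let $\Delta_A$ be the face supported on $A$.

We use one result of Anonymous (2027, Proposition 5 and Appendix B.3), applied to each face. The function $\mathcal L$ has a unique maximizer $s^A$ on $\Delta_A$. Its support is $A$, and it is the only fixed point of $e$ with that support.

**Definition 1 (Marginal value).** Let $f(A)=\mathcal L(s^A)$. For $i\in A$ and $|A|\ge2$, define

$$\Lambda_i(A)=f(A)-f(A\setminus\{i\})>0 .$$

This is the loss of brand value from removing $i$, after the other reputations have adjusted.

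**Proposition 2 (Eventual monopoly).** *For every $\beta>0$ and $\tau>0$, almost surely exactly one creator is booked infinitely often.*

Appendix A.1 gives the standard argument.

**Definition 3 (Exclusion order).** Let $i_1$ be the eventual monopolist. List the others as $i_N,\dots,i_2$ in order of their last booking times $T_N\le\dots\le T_2$. A creator who is never booked has time $-1$, with ties broken by index. The last $m$ survivors form the roster $A_m=\{i_1,\dots,i_m\}$.

## 3 MARGINAL VALUE AND PERMANENT EXCLUSION

### 3.1 THE EXCLUSION LAW

Writing $\Lambda=\Lambda_i(A)$, define

$$U_i(A)=\begin{cases}\Lambda\cdot\min\{9,\;1+2\beta+\Lambda/2\},& s_i^A\le 1/2,\\[2pt] \Lambda\cdot(1+2\beta+\Lambda/2),& s_i^A>1/2.\end{cases}$$

The second case applies to at most one creator in a roster. Let

$$U(A)=\min_{i\in A}U_i(A),\qquad \overline U_m=\max_{m\le n\le N}U(A_n).$$

**Theorem 4 (Exclusion times and order).** *Fix $\delta>0$. With high probability, every $m\in\{2,\dots,N\}$ satisfies*

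$$\Lambda_{i_m}(A_m)-\delta\;\le\;\frac{\beta}{\tau}\log T_m\;\le\;\overline U_m+\delta \tag{2}$$

*and*

$$\Lambda_{i_m}(A_m)\le\overline U_m. \tag{3}$$

The running maximum appears because $T_m$ includes the waits for earlier exclusions. For the first exclusion, let $\Lambda_*=\min_i\Lambda_i([N])$. Then

$$\Lambda_*-\delta\le\frac\beta\tau\log T_N\le(1+2\beta+\Lambda_*/2)\Lambda_*+\delta .$$

The ratio of the two rates tends to one as $\beta$ and $\Lambda_*$ tend to zero. The constant in the lower bound therefore cannot be improved.

Inequality (3) describes the order. In each roster, consider the smallest marginal value among creators who do not hold a majority share. A departing creator is worth at most nine times the largest such minimum encountered so far.

*Proof sketch.* The process repeatedly visits neighborhoods of the points $s^A$. By Proposition 5, an excursion loses value $y$ with probability at most $2\exp(-\kappa y)$. By Proposition 6, each visit near $s^A$ leads to an exclusion with probability at least $\exp(-\kappa[U(A)+o(1)])$. A creator could also become nearly inactive and later recover. We show that such episodes are too few to alter either bound. See Appendix B. □

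### 3.2 TWO MARKET-INDEPENDENT ESTIMATES

**Proposition 5 (Fluctuation inequality).** *At every positive state,*

$$\mathbb E\big[\exp\{-\kappa[\mathcal L(\nu^{t+1})-\mathcal L(\nu^t)]\}\,\big|\,\nu^t\big]\le1+N/\tau .$$

*If $G\subseteq\Delta$ is relatively open and contains every $s^A$, there is $c>0$ such that, for all large $\tau$, the left side is at most $1-c$ outside $G$.*

For the opposite direction we specify an unusual booking pattern and bound its improbability. A *control* on $A$ is a piecewise continuous map $\mu:[0,K]\to\Delta_A$. Its path and cost are

$$\dot x=\mu-x,\quad x(0)=s^A,\qquad I(\mu)=\beta\int_0^K \mathrm{KL}\big(\mu(u)\,\|\,e(x(u))\big)\,du .$$

**Proposition 6 (Exclusion paths).** *Let $|A|\ge2$, $i\in A$, and $\xi>0$. Some control on $A$ has $x_i(K)\le\xi$ and $I(\mu)\le U_i(A)+\xi$.*

Two controls give this bound. The first books creator $j$ with probability proportional to $x_j^2/e_j(x)$. The second raises the reputations of the creators who will replace $i$, and then withholds all bookings from $i$. Appendices A.2–A.4 prove both propositions.

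## 4 COVERAGE OF THE SURVIVING ROSTER

### 4.1 A GUARANTEE AT EVERY ROSTER SIZE

Suppose needs and creators lie in a bounded metric space and $q_i(\theta)=-d(\theta,i)^r$ for some $r\ge1$. Write $d(\theta,A)=\min_{i\in A}d(\theta,i)$, and define

$$C(A)=\big(\mathbb E\,d(\theta,A)^r\big)^{1/r},\qquad D(A)=\Big(\mathbb E\sum_{i\in A}p_i(\theta;s^A)\,d(\theta,i)^r\Big)^{1/r}.$$

Here $C(A)$ is the match distance under nearest-creator assignment, and $D(A)\ge C(A)$ is the distance that the market delivers at equilibrium. The benchmark is $\mathrm{OPT}_k=\min_{|A|=k}C(A)$. The cases $r=1$ and $r=2$ correspond to $k$-median and $k$-means.

**Theorem 7 (Surviving coverage).** *There is a constant $c_r$, depending only on $r$, such that with high probability*

$$D(A_k)\le c_r\log N\cdot\big(\mathrm{OPT}_k^r+\varepsilon\log 4k\big)^{1/r}\qquad\text{for all }1\le k\le N .$$

*Proof sketch.* Take $r=1$. Any roster has a subset of at most $k$ creators outside which the marginal values sum to at most $2\,\mathrm{OPT}_k/\varepsilon+\log4k$. A large roster therefore contains a creator of small marginal value. By (3), the actual departure is also inexpensive, and the losses form a harmonic sum. See Appendix C.2. □

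Keeping the $k$ most-booked creators has no such guarantee. Take $r=1$, creators at $0,0,1$, and demand masses $0.9$ at $0$ and $0.1$ at $1$. As $\varepsilon\downarrow0$, the equilibrium shares tend to $(0.45,0.45,0.10)$. The two most-booked creators have $C=0.1$, whereas Theorem 7 gives $D(A_2)=O(\varepsilon)$. Hence, for small fixed $\varepsilon$, the specialist outlasts one of them with high probability.

### 4.2 LIMITS OF THE GUARANTEE

**Proposition 8 (The logarithm is necessary).** *For infinitely many $N$, there is a market with $r=1$ such that, for every $\beta\in(0,1)$ and positive $\nu^0$, with high probability*

$$D(A_1)\ge\frac{\log N}{27}\,\big(\mathrm{OPT}_1+\varepsilon\log4\big).$$

Appendix C.3 gives the construction.

Theorem 7 also fails for $\beta>1$. Place two creators at distance one, with all demand at the second. There is $b\in(0,1)$ such that $e_2(\nu)\le\nu_2$ whenever $\nu_2\le b$. Thus $\nu_2^t$, stopped on exceeding $b$, is a supermartingale. From $\nu_2^0=b/2$ it never exceeds $b$ with probability at least $1/2$, for every $\tau$. The first creator then becomes the monopolist, so $D(A_1)=1$. Meanwhile $\mathrm{OPT}_1=0$, and $\varepsilon$ can be arbitrarily small.

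## 5 CONCLUSION

Under sublinear feedback, booking noise removes creators approximately in order of replaceability. Marginal brand value bounds the exclusion times from both sides. The surviving rosters retain coverage within a logarithmic factor, and that factor is attained.

These are long-memory results for a fixed market, and we give no convergence rate in $\tau$. We bracket the exclusion rate without computing it exactly, and the constants $9$ and $c_r$ are not optimized. The case $\beta=1$ is not covered.

## A FLUCTUATION BOUNDS AND EXCLUSION PATHS

This appendix proves Propositions 2, 5, and 6. Write $\mathbf 1_i$ for the $i$th vertex of $\Delta$. Under Assumption 1 we have $1\le\sum_j\nu_j^\beta\le N$, so

$$\nu_i^\beta/(NR)\le e_i(\nu)\le R\nu_i^\beta. \tag{A.1}$$

### A.1 Eventual Monopoly (Prop. 2)

*Proof.* From any state, let $i$ have the largest reputation. After $u$ consecutive bookings of $i$, it still has the largest reputation, and every other reputation is at most $\rho^u$. Its next booking probability is therefore at least

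$$\max\{1/(NR),\;1-NR(N\rho^u)^\beta\}.$$

The product of these bounds over $u\ge0$ is positive and does not depend on the state. Thus the conditional probability of eventual monopoly is always bounded away from zero. Lévy's zero–one law completes the proof. □

### A.2 The Fluctuation Inequality (Prop. 5)

*Proof.* Booking $i$ moves $\nu$ to $\nu'=\rho(\nu+h\mathbf 1_i)$, where $h=1/\rho-1\ge1/\tau$. Hence

$$W(\nu')/W(\nu)=\rho^\beta\big[1-p_i+p_i(1+h/\nu_i)^\beta\big].$$

Apply concavity of the logarithm, as in the EM inequality (Dempster et al., 1977), and then $\log(1+y)\ge y/(1+y)$:

$$\kappa[\mathcal L(\nu')-\mathcal L(\nu)]\ge-1+\tau e_i\log\Big(1+\frac1{\tau\nu_i}\Big)\ge-1+\frac{e_i}{\nu_i+1/\tau}.$$

Define $\phi(a,b)=a\exp(1-a/b)$ for $b>0$, and $\phi(a,0)=0$. Then $0\le\phi(a,b)\le b$, so $\phi$ is continuous on $[0,\infty)^2$. For $b>0$, the equality $\phi(a,b)=b$ holds only at $a=b$. The expectation in the proposition is at most

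$$\sum_i\phi(e_i,\nu_i+1/\tau)\le1+N/\tau .$$

As $\tau\to\infty$, this sum converges uniformly on $\Delta$ to $\sum_i\phi(e_i(\nu),\nu_i)$. The limit is continuous and at most one, with equality only when $e(\nu)=\nu$. Its maximum on the compact set $\Delta\setminus G$ is therefore below one. □

### A.3 A Reversed Ascent Path (Prop. 6, First Bound)

In this subsection and the next, write $s=s^A$, $s'=s^{A\setminus\{i\}}$, and $\Lambda=\Lambda_i(A)$. Sums range over $A$. We first construct controls of cost at most $(1+2\beta+\Lambda/2)\Lambda+o(1)$.

**The ascent flow.** For $x$ in the relative interior of $\Delta_A$, set

$$v_j=x_j/e_j(x),\qquad Z=\sum_jx_jv_j,\qquad \mu_j(x)=x_jv_j/Z .$$

Under the law $e(x)$, the vector $v$ has mean one and variance $Z-1$. Hence $Z\ge1$, with equality only at $s$. For small $\eta>0$, solve

$$\dot x=x-\mu(x),\qquad x(0)=(1-\eta)s'+\eta\mathbf 1_i .$$

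Then $\dot x_j/x_j=1-v_j/Z$. By (A.1), $v_j\le NRx_j^{1-\beta}$, so all sufficiently small coordinates increase. The solution thus stays in a compact subset of the relative interior.

Let $\ell(u)=\mathcal L(x(u))-\mathcal L(x(0))$. Since $\partial_j\mathcal L=\beta e_j/x_j$,

$$\dot\ell=\beta(1-1/Z)\ge0 .$$

LaSalle's principle gives $x(u)\to s$.

**An entropy inequality.** Set $H=\sum_jx_j\log v_j=\mathrm{KL}(x\|e)$ and $Q=\sum_j\mu_j\log v_j$. Jensen's inequality gives $0\le H\le\log Z$. Also

$$Q-H=\sum_j(\mu_j-x_j)\log(\mu_j/x_j)\ge0 .$$

The softmax derivative is $\dot p_j=\beta p_j(\dot x_j/x_j-\sum_kp_k\dot x_k/x_k)$. It follows that

$$\dot H+(Q-H)=-\sum_jv_j\dot e_j=\frac\beta Z\,\mathbb E\operatorname{Var}_{p}(v)\le\frac\beta Z\operatorname{Var}_e(v)=\dot\ell,$$

where the inequality is the law of total variance. Writing $H_0=H(0)$, we obtain

$$H\le H_0+\ell,\qquad \int_0^K(Q-H)\,du\le H_0+\ell(K). \tag{A.2}$$

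**The cost of reversal.** The reversed path $u\mapsto x(K-u)$ is driven by the control $\mu(x(K-u))$. Since $\mu_j/e_j=v_j^2/Z$,

$$\mathrm{KL}(\mu\|e)=2Q-\log Z\le2(Q-H)+H .$$

Moreover,

$$H\le(1+H)(1-\exp(-H))\le(1+H)(1-1/Z)=(1+H)\dot\ell/\beta .$$

Let $\bar\ell=f(A)-\mathcal L(x(0))$. By (A.2), for every $K$ the reversed path costs at most

$$2\beta(H_0+\bar\ell)+(1+H_0)\bar\ell+\bar\ell^2/2 .$$

As $\eta\downarrow0$, we have $\bar\ell\to\Lambda$. We also have $H_0\to0$: the terms $j\ne i$ vanish because $e(s')=s'$, and the $i$th term is $O(\eta|\log\eta|)$ by (A.1).

It remains to start exactly at $s$. For large $K$, the constant control $s+(x(K)-s)/(1-\exp(-1))$ lies in $\Delta_A$ and moves $s$ to $x(K)$ in unit time. Its cost tends to zero as $K\to\infty$. The concatenated path ends with $i$th coordinate $\eta$, as required. □

### A.4 Replacement Followed by Starvation (Prop. 6, Second Bound)

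Assume $s_i\le1/2$. We construct a control of cost at most $8\Lambda+4$. This completes Proposition 6, because $1+2\beta+\Lambda/2>9$ implies $\Lambda>12$, and then $8\Lambda+4\le9\Lambda$. Write $p'_j=p_j(\theta;s')$.

**Phase 1.** Use the control $s'$ for time $\log2$. This moves $s$ to $(s+s')/2$. If $x\ge\lambda s'$ coordinatewise, then

$$e_j(x)\ge\lambda^\beta\,\mathbb E[p'_jW(s')/W(x)]\qquad(j\ne i).$$

Apply Jensen's inequality under the probability measure $(p'_j/s'_j)\,dF$, and sum with weights $s'_j$:

$$\mathrm{KL}(s'\|e(x))\le-\beta\log\lambda+\mathcal L(x)-\mathcal L(s')\le-\log\lambda+\Lambda .$$

At time $u$ we may take $\lambda=1-\exp(-u)$. Phase 1 therefore costs at most $\Lambda\log2+\pi^2/6$.

**Phase 2.** Restart the clock. Use $\mu_i=0$ and $\mu_j=e_j(x)/(1-e_i(x))$ for $j\ne i$. Then $x_i(u)=s_i\exp(-u)/2$, and we stop once this is at most $\xi$. The relative entropy is $\mathrm{KL}(\mu\|e)=-\log(1-e_i)$.

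Split $W(x)/W(s')=a+y$, where $a=w_ix_i^\beta/W(s')$. For every $x\in\Delta_A$, Jensen's inequality gives

$$\mathbb Ey=\sum_{j\ne i}s'_j(x_j/s'_j)^\beta\le1 .$$

We use $\mathrm{KL}(s'\|x)$ as a potential, as in regret bounds for portfolio selection (Helmbold et al., 1998). Observe that

$$\mathbb E\frac1{a+y}=(1-e_i)\sum_{j\ne i}\mu_j(s'_j/x_j)^\beta .$$

Since $\log z\le z-1$ and $z^\beta-1\le\beta(z-1)$,

$$\log\sum_{j\ne i}\mu_j(s'_j/x_j)^\beta\le\beta\Big(\sum_{j\ne i}\mu_js'_j/x_j-1\Big)=-\beta\frac{d}{du}\mathrm{KL}(s'\|x).$$

Let $b=\mathbb E[a/(1+a)]$. By Cauchy–Schwarz,

$$(1-b)^2\le\mathbb E\frac1{a+y}\cdot\mathbb E\frac{a+y}{(1+a)^2}\le(1+b)\,\mathbb E\frac1{a+y}.$$

The last three displays and $\log(1+b)\le-\log(1-b)$ yield

$$-\log(1-e_i)\le-\beta\frac d{du}\mathrm{KL}(s'\|x)-3\log(1-b). \tag{A.3}$$

Next we bound $b$. Let $a_*,y_*$ be the values of $a,y$ at $x=s$. Then

$$\Big(\frac{y_*}{a_*+y_*}\Big)^2\le\frac{y_*}{a_*+y_*}\le\frac{1+y_*}{1+a_*}.$$

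Since $1-s_i=\mathbb E[y_*/(a_*+y_*)]$ and $a\le a_*$ along the path, Cauchy–Schwarz gives

$$\tfrac14\le(1-s_i)^2\le\mathbb E[1+y_*]\;\mathbb E\frac1{1+a_*}\le2(1-b).$$

Thus $b\le7/8$, and convexity gives $-3\log(1-b)\le(24/7)(\log8)\,b\le7.2\,b$.

Finally, $a(u)=a(0)\exp(-\beta u)$ and $\mathcal L(cx)=\mathcal L(x)+\beta\log c$. Hence

$$\beta\int_0^\infty b\,du=\mathbb E\log(1+a(0))=\mathcal L\big(s'+\tfrac{s_i}2\mathbf 1_i\big)-\mathcal L(s')\le\Lambda+\log\tfrac54 .$$

Integrate (A.3), using $\mathrm{KL}(s'\|x(0))\le\log2$. The two phases together cost at most

$$(\log2+7.2)\Lambda+\pi^2/6+\log2+7.2\log\tfrac54\le8\Lambda+4. \qquad\square$$

## B THE SEQUENCE OF EXCLUSIONS

This appendix proves Theorem 4. Throughout, $\tau$ is large, and distances between states use the supremum norm.

### B.1 Three Probability Estimates

**Lemma 9 (Small reputations).** *Suppose $\nu_i^t\le y$. The conditional probability that $i$ is booked at some event $t'\ge t$ is at most $2R\kappa y^\beta$. If $Ry^\beta\le1/2$, the conditional probability that this never happens is at least $\exp(-4R\kappa y^\beta)$.*

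*Proof.* After $u$ events without a booking of $i$, (A.1) bounds its booking probability by $Ry^\beta\rho^{\beta u}$. These bounds sum to at most $2R\kappa y^\beta$. Use a union bound for the first claim, and $1-z\ge\exp(-2z)$ on $[0,1/2]$ for the second. □

**Lemma 10 (One exclusion attempt).** *Let $|A|\ge2$ and $\delta>0$. There are $i\in A$, $K<\infty$, and a neighborhood of $s^A$ in $\Delta$ with the following property. For large $\tau$, from every positive state in that neighborhood, $i$ receives no booking after the next $K\tau$ events with probability at least $\exp(-\kappa[U(A)+\delta])$.*

*Proof.* Choose $i$ attaining $U(A)$, fix a small $\xi$, and take the control $\mu$ and path $x$ of Proposition 6. Start within $\xi'\le\xi/2$ of $s^A$. Let $\mathbb Q$ make the first $n=\lfloor K\tau\rfloor$ bookings independent, with laws $\mu(t/\tau)$. By (1),

$$\nu^t=\rho^t\nu^0+(1-\rho)\sum_{u<t}\rho^{t-1-u}Y^u .$$

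Riemann sums and Kolmogorov's inequality show that $\max_{t\le n}\|\nu^t-x(t/\tau)\|\le1.5\,\xi'$ with $\mathbb Q$-probability tending to one, uniformly in the starting state.

For $j\in A$, the function $\log e_j$ is bounded and uniformly continuous near the path. If $J_t$ is the booked creator, the variables $\log[\mu_{J_t}(t/\tau)/e_{J_t}(x(t/\tau))]$ are independent under $\mathbb Q$ and have bounded variances. Their means sum to $\kappa I(\mu)+o(\tau)$. For small $\xi'$, Chebyshev's inequality therefore gives $\log(d\mathbb Q/d\mathbb P)\le\kappa[U(A)+2\xi]$ with $\mathbb Q$-probability tending to one. Consequently,

$$\mathbb P(\nu_i^n\le2\xi)\ge\tfrac12\exp(-\kappa[U(A)+2\xi]).$$

Apply Lemma 9 at time $n$, having chosen $\xi$ with $R(2\xi)^\beta\le1/2$ and $2\xi+4R(2\xi)^\beta<\delta$. □

**Lemma 11 (Counting attempts).** *Let $\mathcal H$ be a random set of times such that $\{t\in\mathcal H\}$ is determined by the history at $t$. Suppose that at each $t\in\mathcal H$, the event $\mathcal H\cap(t+n,\infty)=\emptyset$ has conditional probability at least $z$. Then $\mathbb E|\mathcal H|\le(n+1)/z$.*

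*Proof.* On any trajectory, at most $n+1$ times $t\in\mathcal H$ satisfy that event. The expected number of such times is at least $z\,\mathbb E|\mathcal H|$. □

### B.2 Exclusion Times and Order (Thm. 4)

*Proof.* Take $\delta$ so small that distinct values of $f$ differ by more than $5\delta$. Let $G_B\subseteq\Delta$ be the open ball of radius $\xi$ about $s^B$. Choose $\xi$ so that, for every nonempty $B$:

- $s_j^B>2\xi$ for all $j\in B$, which makes the balls disjoint;
- $|\mathcal L-f(B)|<\delta$ on $G_B$;
- $R\xi^\beta\le\min\{1/2,\delta/4\}$;
- Lemma 10 applies on $G_B$ when $|B|\ge2$.

Put $\omega=\tau^{-2/\beta}$. A *visit* with *label* $B$ is a time $t$ with $\nu^t\in G_B$. The visit is *settled* if $\nu_j^t\le\omega$ for every $j\notin B$. An *excursion* runs from one visit to the next, possibly in a single step. Its *drop* is the initial value of $\mathcal L$ minus the final value.

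**Step 1: visit counts.** Each of the following holds with high probability.

*(a) A visit with label $[N]$ occurs within $O(\tau)$ events.* Consider $\dot x=e(x)-x$ started at $\nu^0$. By (A.1), it stays in a compact subset of the interior. Along it, $\dot{\mathcal L}=\beta(\sum_je_j^2/x_j-1)$ is positive except at $s^{[N]}$, so $x\to s^{[N]}$. Doob's and Gronwall's inequalities show that $\nu^{\lfloor u\tau\rfloor}$ converges in probability to $x(u)$, uniformly on bounded intervals.

*(b) No creator is booked once its reputation has reached $\omega$ or less.* By Lemma 9, the failure probability is at most $2NR\kappa/\tau^2$.

*(c) There are at most $\exp(2\kappa\delta)$ unsettled visits.* At each of them, some $j$ has $\omega<\nu_j^t<\xi$. For each $j$, apply Lemma 11 to the set of such times. Lemma 9 allows $z=\exp(-\kappa\delta)$ and $n=\lceil\tau\log(1/\omega)\rceil$. Markov's inequality gives the claim.

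*(d) Each label $B$ with $|B|\ge2$ has at most $\exp(\kappa[U(B)+2\delta])$ visits.* On the event in Lemma 10, a member of $B$ falls permanently below $\xi$ within $O(\tau)$ events. No visit to $G_B$ is possible afterward. Apply Lemma 11 and Markov's inequality.

**Step 2: excursions.** Condition on a visit at time $t$. Let $\sigma$ be the excursion length, and let

$$M_u=\exp\{-\kappa[\mathcal L(\nu^{t+u})-\mathcal L(\nu^t)]\}.$$

By Proposition 5, $\mathbb EM_1\le2$, and each later step of the excursion multiplies the conditional mean by at most $1-c$. Since $\mathcal L$ is bounded, $M_u\ge\exp(-O(\tau))$. Iteration and optional stopping give

$$\mathbb P(\sigma\ge n)\le\exp(O(\tau))(1-c)^{n-1},\qquad \mathbb P(\text{drop}\ge y)\le2\exp(-\kappa y).$$

Union bounds now give three more statements with high probability.

*(e) No excursion from an unsettled visit has drop at least $3\delta$.* Here the union is over the first $\exp(2\kappa\delta)$ unsettled visits, which are stopping times and, by (c), include all unsettled visits.

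*(f) For each of the finitely many values $y=\Lambda_i(A)$, no excursion starting by time $\exp(\kappa[y-3\delta])$ has drop at least $y-2\delta$.*

*(g) No excursion starting by time $\exp(\tau^{3/2})$ lasts more than $\tau^2$ events.*

The rest of the proof is deterministic, given (a)–(g) and eventual monopoly.

**Step 3: settled labels are surviving rosters.** Let $T(j)$ be the last booking time of $j$. Consider a settled visit $t$ with label $B$, and let $l\notin B$. By (b), $T(l)<t$. If $T(j)\le T(l)$, then

$$\nu_j^t\le\rho^{\,t-T(j)-1}\le\rho^{\,t-T(l)-1}\le\frac{\nu_l^t}{1-\rho}\le2\tau\omega<\xi .$$

This includes the case $T(l)=-1$, because $\nu_l^0\ge1-\rho$ for large $\tau$. Hence $j\notin B$, which proves that $B=A_n$ for $n=|B|$.

Every member of $B$ has reputation above $\xi$ at time $t$. With $T_{N+1}=-\infty$ and $T_1=\infty$, a settled visit with label $A_n$ therefore satisfies

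$$T_{n+1}<t\le T_n+1+\tau\log(1/\xi). \tag{B.1}$$

**Step 4: the lower bound.** Fix $m\ge2$ and write $y=\Lambda_{i_m}(A_m)$. Let $t_0$ be the last settled visit whose label has at least $m$ members. It exists by (a) and (B.1), and $t_0\le T_m+O(\tau)$. Let $t_1$ be the next settled visit, which exists because the state converges to a vertex. The label at $t_1$ is contained in $A_{m-1}$.

All visits strictly between $t_0$ and $t_1$ are unsettled. An excursion to a label of smaller $f$-value has drop above $3\delta$. By (e), the $f$-values of the labels therefore do not decrease from the first visit after $t_0$ through $t_1$.

Thus the excursion from $t_0$ starts at a label of value at least $f(A_m)$ and ends at one of value at most $f(A_{m-1})$. Its drop is at least $y-2\delta$. By (f), $t_0>\exp(\kappa[y-3\delta])$. Since $y>5\delta$, this gives

$$T_m\ge\exp(\kappa[y-4\delta]).$$

**Step 5: the upper bound.** By (B.1), every settled visit up to time $T_m$ has label $A_n$ with $n\ge m$. By (c) and (d), there are at most $N\exp(\kappa[\overline U_m+2\delta])$ visits up to that time. Statements (a) and (g) then give

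$$T_m\le O(\tau)+\tau^2N\exp(\kappa[\overline U_m+2\delta])\le\exp(\kappa[\overline U_m+3\delta]).$$

Since $\delta$ can be arbitrarily small, (2) follows. The two bounds also give $y\le\overline U_m+7\delta$. Both $y$ and $\overline U_m$ range over finite sets that do not depend on $\tau$, so a sufficiently small $\delta$ yields (3). □

## C COVERAGE BOUNDS

This appendix proves the results of Section 4.

### C.1 Brand Value and Distance

**Lemma 12 (Value and coverage).** *For every roster $A$,*

$$D(A)^r-\varepsilon(1-\beta)\log|A|\le-\varepsilon f(A)\le C(A)^r+\varepsilon\beta\log|A| .$$

*Proof.* For the upper bound, evaluate $\mathcal L$ at the uniform vector on $A$ and retain only the nearest creator's term. For the lower bound, average the identity $\log W=\log w_i+\beta\log s_i^A-\log p_i$ over equilibrium bookings. With $\mathrm{Ent}$ denoting Shannon entropy,

$$f(A)=-D(A)^r/\varepsilon-\beta\,\mathrm{Ent}(s^A)+\mathbb E\,\mathrm{Ent}(p).$$

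Concavity gives $\mathbb E\,\mathrm{Ent}(p)\le\mathrm{Ent}(s^A)\le\log|A|$. □

**Lemma 13 (Total marginal value).** *For nonempty $B\subsetneq A$,*

$$\varepsilon\sum_{i\in A\setminus B}\Lambda_i(A)\le C(B)^r-C(A)^r+\varepsilon\log(4|B|).$$

*Proof.* Write $s=s^A$ and $p=p(\theta;s)$. For $i\in A\setminus B$, obtain $\nu^{(i)}$ from $s$ by dividing the mass $s_i$ equally among $B$. Then $\Lambda_i(A)\le\mathbb EX_i$, where $X_i=\log[W(s)/W(\nu^{(i)})]$.

Fix $\theta$. If $p_i\le1/2$, then $X_i\le-\log(1-p_i)\le p_i\log4$. If $p_i>1/2$, then

$$W(s)\le2s_i^\beta\max_{j\in A}w_j,\qquad W(\nu^{(i)})\ge(s_i/|B|)^\beta\max_{j\in B}w_j ,$$

and hence

$$X_i\le p_i\log4+\log|B|+[d(\theta,B)^r-d(\theta,A)^r]/\varepsilon .$$

The second case occurs for at most one $i$, and its additional terms are nonnegative. Sum over $i$ and take expectations. □

### C.2 Surviving Coverage (Thm. 7)

*Proof.* Work on the event (3) and fix $k$. Define

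$$\Omega^r=\mathrm{OPT}_k^r+\varepsilon\log4k,\qquad \psi_m^r=\Omega^r+\varepsilon\log N-\varepsilon f(A_m).$$

The sequence $\psi_m$ increases as $m$ decreases. Lemma 12 gives $\psi_m\ge\max\{\Omega,D(A_m)\}$, and (3) gives

$$\psi_{m-1}^r-\psi_m^r\le\varepsilon\overline U_m. \tag{C.1}$$

Let $O$ attain $\mathrm{OPT}_k$. Since $f([N])\ge f(O)$ and $\varepsilon\le\Omega^r$, Lemma 12 also gives $\psi_N\le(2+\log N)\Omega$. This settles $k=N$, so assume $k<N$.

For $m>k$, choose a nearest member of $A_m$ for each member of $O$, and let $B$ be the set chosen. Then $|B|\le k$. If $o\in O$ is nearest to $\theta$, then, as in Chrobak et al. (2006, Lemma 2.1),

$$d(\theta,B)\le d(\theta,o)+d(o,A_m)\le2d(\theta,O)+d(\theta,A_m).$$

Minkowski's inequality gives $C(B)\le C(A_m)+2\Omega\le3\psi_m$. By Lemma 13 and the mean value theorem,

$$\varepsilon\sum_{i\in A_m\setminus B}\Lambda_i(A_m)\le2r\Omega(3\psi_m)^{r-1}+\Omega^r\le r3^r\Omega\psi_m^{r-1}. \tag{C.2}$$

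**Rosters with $m\ge k+2$.** At least $m-k-1$ creators in $A_m\setminus B$ have share at most $1/2$. Therefore

$$\varepsilon U(A_m)\le\frac{9r3^r\Omega\psi_m^{r-1}}{m-k-1}.$$

The right side increases as $m$ decreases, so it also bounds $\varepsilon\overline U_m$. Convexity and (C.1) give $\psi_{m-1}-\psi_m\le3^{r+2}\Omega/(m-k-1)$. Summing,

$$\psi_{k+1}\le(1+3^{r+2})(2+\log N)\Omega .$$

**The last exclusion.** Write $A=A_{k+1}$ and $\psi=\psi_{k+1}$. We claim that some creator $j$ with $s_j^A\le1/2$ has $\varepsilon\Lambda_j(A)\le2\cdot9^r\psi^r$. This follows from (C.2) unless $A\setminus B=\{l\}$ and $s_l^A>1/2$.

In that case, let $j\in B$ be nearest to $l$. For every need, $d(l,j)\le d(\theta,l)+d(\theta,B)$. Take $L^r$ norms under the measure $p_l(\theta;s^A)\,dF$, whose mass exceeds $1/2$:

$$d(l,j)/2\le D(A)+C(B)\le4\psi .$$

Thus $C(A\setminus\{j\})\le C(A)+8\psi\le9\psi$. Lemma 13, applied with the subset $A\setminus\{j\}$, proves the claim.

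The claim and the bounds for larger rosters give $\varepsilon\overline U_{k+1}\le18\cdot9^r\psi^r$. By (C.1), $\psi_k\le171\,\psi$. Hence

$$D(A_k)\le171(1+3^{r+2})(2+\log N)\,\Omega. \qquad\square$$

### C.3 A Market with Logarithmic Loss (Prop. 8)

*Proof.* **Construction.** Fix $L\ge2$ and let $n_\ell=80^{L-\ell}$. Creators are pairs $(\ell,v)$ with level $1\le\ell\le L$ and $v\in\mathbb Z/n_\ell$. Thus $n_1\le N<80^L$.

Needs are triples $(h,c,u)$ with $1\le h\le L$, $c\in\mathbb Z/h$, and $u\in\mathbb Z/n_1$. Each has probability $g_h/n_1$, where

$$g_h=4^{-h}/\Xi,\qquad \Xi=\sum_{h\le L}h4^{-h}\in[1/4,4/9].$$

In particular, $\sum_hhg_h=1$.

A need *fits* $(\ell,v)$ if $u\equiv v\pmod{n_\ell}$ and either $\ell\equiv c\pmod h$ or $\ell=L$. Their distance is $\max\{\ell,h\}$ if they fit and $\ell+h+1$ otherwise. Extend these distances by shortest paths in the complete bipartite graph. The extension preserves them, since an indirect path from a need to a creator has a first edge of length at least $h$, a last edge of length at least $\ell$, and another edge of length at least one.

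Choose $\varepsilon$ so that $\eta:=\varepsilon\log N=1/(20N)$. Lemma 12 gives

$$D(A)-C(A)\le\eta,\qquad \big|\varepsilon\Lambda_i(A)-[C(A\setminus\{i\})-C(A)]\big|\le\eta. \tag{C.3}$$

Say that a roster is at *stage* $j<L$ if its lowest level is $j$ and it contains every creator of higher level.

**Lowest-level creators have small marginal value.** At stage $j$, each need fits a creator whose level lies in $(j,j+h]$. That creator is within distance $j+h$. Removing a level-$j$ creator therefore affects only the needs that fit it, and increases their distance by at most $h$. The increase in $C$ is at most $\sum_hhg_h/n_j=1/n_j$.

For every other need, this creator is at least one unit farther than the nearest creator. By (C.3), its share is at most $1/n_j+\eta<1/2$. Hence

$$\varepsilon U(A)\le9(1/n_j+\eta). \tag{C.4}$$

**Higher-level creators have large marginal value.** Consider $i=(\ell,v)$ with $\ell>j$, and set $h=\ell-j+1\in[2,\ell]$. The needs with this $h$, with $c\equiv\ell\pmod h$ and $u\equiv v\pmod{n_\ell}$, have total mass $g_h/n_\ell$. They lie at distance $\ell$ from $i$.

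Any other fitting creator in the roster has level above $\ell$, because $\ell-h<j$. Any nonfitting creator is at distance at least $j+h+1>\ell+1$. Thus removing $i$ increases each of these distances by at least one, and

$$\varepsilon\Lambda_i(A)\ge\frac{2\cdot4^{-h}\,80^{h-1}}{n_j}-\eta\ge\frac{10}{n_j}-\eta>9\Big(\frac1{n_j}+\eta\Big).$$

**The exclusion order.** The bound (C.4) increases with $j$. By induction, (3) forces creators to leave in order of level. The monopolist is therefore the single creator at level $L$, and $D(A_1)=L$.

A level-one creator shows that

$$\mathrm{OPT}_1\le2+\sum_hh^2g_h\le2+80/27<5 .$$

Since $\varepsilon\log4<1$, $L>\log N/\log80$, and $6\log80<27$, the proposition follows. □
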